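\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ma}[1]{\mathsf{#1}}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Av}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\ma{X}}
\newcommand{\I}{\ma{I}}
\newcommand{\U}{\ma{U}_k}
\newcommand{\coh}{\nu_{\vec{p}}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\T}{\intercal}
\newcommand{\norm}[1]{\left\|#1\right\|}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spann}{span}

\title[Stable embedding of graph signals without trace inequalities]
{Stable embedding of graph signals sampled by groups:
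a short proof without trace inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note concerns the main theorem of Puy and P\'erez on structured sampling
of graph signals. It states that $3\delta^{-2}\nu^2\log(2k/\xi)$ random groups
of nodes, where $\nu$ is a coherence parameter, embed all $k$-bandlimited
signals with distortion $\delta$ and probability at least $1-\xi$. The original
proof invokes the matrix Chernoff inequality, and thereby Lieb's concavity
theorem. We give a short self-contained proof with the same hypotheses and the
same constants. We first show that the expectation of any product of the
sampled matrices is bounded in norm by that of the same product of Bernoulli
variables. This only requires moving some projections and multiplying some
norms. The theorem then follows from the scalar Chernoff computation.
\end{abstract}

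\maketitle

\section{Introduction}

When a signal lives on a large graph, it is often more convenient to measure it
on a few groups of nodes than on scattered nodes. In interactive image
segmentation, for example, a user labels superpixels more easily than pixels.
One then wants to know how many groups are needed to recover a smooth signal.
Building on the node-by-node analysis of Puy \emph{et al.}~\cite{PTGV}, Puy and
P\'erez~\cite{PP} gave an answer in the form of a restricted isometry property
(RIP). This is their main theorem, and their reconstruction guarantee is
deduced from it.

The theorem is about a sum of independent random matrices, and its difficulty
is that these matrices do not commute. Several ways around this difficulty are
known. The proof in~\cite{PP} quotes the matrix Chernoff inequality of
Tropp~\cite{Tropp12}, which rests on Lieb's concavity theorem~\cite{Lieb};
see~\cite{Tropp26} for a recent account of this method. As the draws are
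identically distributed, the earlier argument of Ahlswede and Winter~\cite{AW}
is also sufficient. It rests on the Golden--Thompson inequality, usually proved
with the Lie product formula and a trace inequality for powers of products.
Mackey \emph{et al.}~\cite[Theorem~4.1]{MJCFT} avoid both results. They
construct an exchangeable pair, prove a mean value trace inequality, and
integrate a differential inequality. Boedihardjo~\cite{Boe} compares the trace
moments of the sum with the moments of a sum of Bernoulli variables, using
H\"older's inequality for Schatten norms and the Araki--Lieb--Thirring
inequality. Finally, symmetrisation and the matrix Khintchine inequality give
an elementary bound on the expected norm~\cite{Tropp16}, but not the tail bound
required here.

In this note, we prove the theorem without any of these tools. The
non-commutativity is handled by the inequality
$\norm{AB}\leq\norm{A}\norm{B}$, applied on the space of random vectors.

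\subsection{Contributions}

First, we give a direct proof of the following fact (Lemma~\ref{lem:product}).
If $\X_1,\ldots,\X_s$ are independent symmetric matrices with eigenvalues in
$[0,1]$ and mean $\mu\I$, then
\begin{align}\label{eq:intro}
\norm{\E\,\X_{j_1}\X_{j_2}\cdots\X_{j_d}}_2\leq\mu^{r},
\end{align}
where $r$ is the number of distinct indices, whatever their order and their
repetitions. For Bernoulli variables of mean $\mu$, this is an equality.

Second, we deduce the RIP, exactly as stated in~\cite{PP}, by
summing~\eqref{eq:intro} over the terms of the exponential series. The complete
argument is in Appendix~\ref{app:proof} and uses none of the results cited in
this introduction. As it bounds a norm rather than a trace, it also gives a
guarantee for each fixed signal in which the factor $k$ is absent
(Proposition~\ref{prop:fixed}).

Several ideas used here come from earlier works. The closest statement is that
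of Boedihardjo~\cite{Boe}, who makes the comparison with Bernoulli variables
for the trace of each power of the sum. Bounds on non-commutative products that
are insensitive to the order of the indices are classical when each index
occurs twice; see Haagerup and Thorbj{\o}rnsen~\cite{HT} and
Buchholz~\cite{Buch}. The closest argument we know is that of Bordenave and
Collins~\cite[Section~4]{BC}, who treat indices occurring once or twice by
factorising on a larger space and multiplying norms. Our lemma is a variant of
this device, in which conditional expectations provide the factorisation and an
index may occur any number of times. Viewing a random matrix as a deterministic
operator is also the starting point of Bandeira \emph{et al.}~\cite{BKNPW}, who
obtain concentration inequalities by splitting operators on Fock spaces into
creation and annihilation parts. No such decomposition is needed here. The
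final passage from exponential moments to tails is the standard one
from~\cite{AW}.

\subsection{Notations and definitions}

Let $\ma{L}\in\R^{n\times n}$ be a symmetric positive semi-definite Laplacian
of a graph with $n$ nodes. The columns of $\U\in\R^{n\times k}$ are orthonormal
eigenvectors for the $k$ smallest eigenvalues of $\ma{L}$. A signal
$\vec{x}\in\R^n$ is \emph{$k$-bandlimited} if $\vec{x}\in\spann(\U)$. The only
property of $\U$ that we use is $\U^\T\U=\I$.

We write $\norm{\cdot}_2$ for the Euclidean norm of a vector and the spectral
norm of a matrix, and $\tr$ for the trace. For symmetric matrices,
$\ma{A}\preceq\ma{B}$ means that $\ma{B}-\ma{A}$ is positive semi-definite.

\section{Sampling by groups}

In this section, we recall the setting and the theorem of~\cite{PP}, and then
state a by-product of our proof.

\subsection{Drawing the groups}

The nodes are covered by $N$ groups. The matrix $\ma{N}^{(\ell)}$ restricts a
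signal to the group $\ell$. If the groups overlap, it also weights each node by
$\beta^{-1/2}$, where $\beta$ is the number of groups containing that node. In
both cases,
\begin{align}\label{eq:frame}
\sum_{\ell=1}^N{\ma{N}^{(\ell)}}^\T\ma{N}^{(\ell)}=\I.
\end{align}
Let $\vec{p}\in\R^N$ be a probability vector with positive entries, and draw
$\omega_1,\ldots,\omega_s\in\{1,\ldots,N\}$ independently with distribution
$\vec{p}$. The sampling matrix $\ma{M}$ stacks the blocks
$\ma{N}^{(\omega_1)},\ldots,\ma{N}^{(\omega_s)}$, and the diagonal matrix
$\ma{P}$ rescales the block $j$ by $p_{\omega_j}^{-1/2}$. Thus,
\begin{align}\label{eq:PM}
\norm{\ma{P}\ma{M}\vec{x}}_2^2
=\sum_{j=1}^s p_{\omega_j}^{-1}\,\|\ma{N}^{(\omega_j)}\vec{x}\|_2^2.
\end{align}

\begin{definition}[Group graph cumulative coherence,~\cite{PP}]
We set
\begin{align}\label{eq:coherence}
\coh:=\max_{1\leq\ell\leq N}\;p_\ell^{-1/2}\,\|\ma{N}^{(\ell)}\U\|_2.
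\end{align}
\end{definition}

By~\eqref{eq:frame}, the matrices $\ma{N}^{(\ell)}\U$ are not all zero, so that
$\coh>0$.

\subsection{Embedding all signals}

We can now state the theorem.

\begin{theorem}[RIP, {\cite[Theorem~2.2]{PP}}]\label{th:rip}
Let $\delta,\xi\in(0,1)$ and suppose that
\begin{align}\label{eq:condition}
s\geq\frac{3}{\delta^2}\;\coh^2\;\log\left(\frac{2k}{\xi}\right).
\end{align}
Then, with probability at least $1-\xi$,
\begin{align}\label{eq:rip}
(1-\delta)\norm{\vec{x}}_2^2
\leq\frac1s\norm{\ma{P}\ma{M}\vec{x}}_2^2
\leq(1+\delta)\norm{\vec{x}}_2^2
\quad\text{for all }\vec{x}\in\spann(\U).
\end{align}
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:proof}.
\end{proof}

\subsection{A bound for each fixed signal}

Property~\eqref{eq:rip} says that all the eigenvalues of
$s^{-1}\U^\T\ma{M}^\T\ma{P}^2\ma{M}\U$ lie in $[1-\delta,1+\delta]$. Let
$\Pi\in\R^{k\times k}$ be the orthogonal projector onto the span of the
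eigenvectors whose eigenvalues do not. These are the badly embedded directions.

\begin{proposition}\label{prop:fixed}
For all $\delta\in(0,1)$, all $s\geq1$ and each fixed $\vec{\eta}\in\R^k$,
\begin{align}\label{eq:fixed}
\E\norm{\Pi\vec{\eta}}_2^2
\leq2\exp\left(-\frac{\delta^2s}{3\coh^2}\right)\norm{\vec{\eta}}_2^2.
\end{align}
\end{proposition}

\begin{proof}
The proof is given in Appendix~\ref{app:fixed}.
\end{proof}

In other words, as soon as $s\geq3\delta^{-2}\coh^2\log(2/\xi)$, any given
signal $\U\vec{\eta}$ has on average at most a fraction $\xi$ of its energy in
the badly embedded directions. The factor $k$ in~\eqref{eq:condition} is the
cost of summing~\eqref{eq:fixed} over an orthonormal basis.

\section{Discussion and Conclusion}

We obtained the sampling theorem of~\cite{PP} from a single inequality on
products of random matrices. This inequality bounds the exponential moments of
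the matrix sum by exactly those of a binomial variable, which is why no
constant is lost.

Let us point out two limitations. First, the argument is adapted to summands
whose means are multiples of the identity, as is the case in
Theorem~\ref{th:rip}. We do not recover the general inequality
of~\cite{Tropp12}, where the means are arbitrary and enter only through their
sum. Second, independence is used in an essential way, so the proof, like the
theorem, is for groups drawn with replacement.

\appendix

\section{Proof of Theorem~\ref{th:rip}}\label{app:proof}

We start with the inequality on products.

\begin{lemma}\label{lem:product}
Let $\mu\in[0,1]$. For $j=1,\ldots,s$, let $\X_j$ be a symmetric $k\times k$
matrix that depends only on $\omega_j$ and satisfies
\begin{align}\label{eq:hyp}
0\preceq\X_j\preceq\I\quad\text{and}\quad\E\,\X_j=\mu\I.
\end{align}
If the indices $j_1,\ldots,j_d$ take exactly $r\geq1$ distinct values, then
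$\norm{\E\,\X_{j_1}\cdots\X_{j_d}}_2\leq\mu^r$.
\end{lemma}

\begin{proof}
Consider the finite-dimensional space of random vectors
$\vec{f}(\omega_1,\ldots,\omega_s)\in\R^k$ with the inner product
$\E\,\vec{f}^\T\vec{g}$, and let $\norm{\cdot}$ be the operator norm on this
space. Multiplication by $\X_j$ is a self-adjoint operator, still denoted by
$\X_j$. Averaging over $\omega_j$ alone is an orthogonal projection $\Av_j$. By
independence, $\Av_j$ commutes with $\Av_i$ and $\X_i$ for all $i\neq j$.

As $\Av_j\vec{f}$ does not depend on $\omega_j$, we have
$\Av_j\X_j\Av_j=\mu\Av_j$ and $\Av_j\X_j^2\Av_j=(\E\,\X_j^2)\Av_j$, where
$0\preceq\E\,\X_j^2\preceq\E\,\X_j=\mu\I$. Therefore,
\begin{align}\label{eq:norms}
\norm{\X_j}\leq1,\qquad
\norm{\Av_j\X_j\Av_j}\leq\mu,\qquad
\norm{\Av_j\X_j}=\norm{\X_j\Av_j}=\|\Av_j\X_j^2\Av_j\|^{1/2}\leq\sqrt{\mu}.
\end{align}

Let $\ma{W}:=\X_{j_1}\cdots\X_{j_d}$ and let $\Q$ be the product of the $r$
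projections $\Av_j$ whose index occurs in $\ma{W}$. The operator $\Q\ma{W}\Q$
maps a constant vector $\vec{v}$ to the constant vector $(\E\,\ma{W})\vec{v}$,
hence $\norm{\E\,\ma{W}}_2\leq\norm{\Q\ma{W}\Q}$. In $\Q\ma{W}\Q$, slide both
copies of each $\Av_j$ inwards until they meet a factor $\X_j$. They only cross
operators with other indices, so the product is unchanged. For example,
\begin{align*}
\Q\;\X_1\X_2\X_1\X_3\X_2\X_1\;\Q
=(\Av_1\X_1)\,(\Av_2\X_2)\,\X_1\,(\Av_3\X_3\Av_3)\,(\X_2\Av_2)\,(\X_1\Av_1).
\end{align*}
An index $j$ that occurs once now gives the factor $\Av_j\X_j\Av_j$. An index
that occurs several times gives $\Av_j\X_j$ at its first occurrence,
$\X_j\Av_j$ at its last, and $\X_j$ at the others. In both cases,
\eqref{eq:norms} shows that the norms of the factors with index $j$ have
product at most $\mu$. Hence $\norm{\Q\ma{W}\Q}\leq\mu^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rip}]
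\textbf{[Normalising]}. Set $\mu:=\coh^{-2}$ and
\begin{align*}
\X_j:=\frac{\mu}{p_{\omega_j}}\,
(\ma{N}^{(\omega_j)}\U)^\T(\ma{N}^{(\omega_j)}\U),\qquad
\ma{S}:=\sum_{j=1}^s\X_j,\qquad
\ma{Z}:=\ma{S}-s\mu\I.
\end{align*}
We have $0\preceq\X_j\preceq\I$ by~\eqref{eq:coherence} and $\E\,\X_j=\mu\I$
by~\eqref{eq:frame}. In particular, $\mu\leq1$. For $\vec{x}=\U\vec{\eta}$, we
have $\norm{\vec{x}}_2=\norm{\vec{\eta}}_2$, and~\eqref{eq:PM} gives
$\vec{\eta}^\T\ma{S}\vec{\eta}=\mu\norm{\ma{P}\ma{M}\vec{x}}_2^2$.
Thus~\eqref{eq:rip} is equivalent to $\norm{\ma{Z}}_2\leq\delta s\mu$.

\smallskip
\textbf{[Comparing with a binomial variable]}. Let $b_1,\ldots,b_s\in\{0,1\}$
be independent with mean $\mu$, and let $B$ be their sum. The bound $\mu^r$ in
Lemma~\ref{lem:product} equals $\E\,b_{j_1}\cdots b_{j_d}$. For $\theta\geq0$,
expanding the exponential and using the triangle inequality thus yields
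\begin{align}\label{eq:comparison}
\|\E\,\ee^{\theta\ma{S}}\|_2
\leq1+\sum_{d\geq1}\frac{\theta^d}{d!}\sum_{j_1,\ldots,j_d=1}^s
\E\,b_{j_1}\cdots b_{j_d}
=\E\,\ee^{\theta B}.
\end{align}
All expectations are finite sums, so they can be exchanged with the series. The
matrices $\I-\X_j$ satisfy~\eqref{eq:hyp} with $1-\mu$, the mean of $1-b_j$, in
place of $\mu$. Hence we also have
$\|\E\,\ee^{\theta(s\I-\ma{S})}\|_2\leq\E\,\ee^{\theta(s-B)}$. Dividing by
$\ee^{\theta s}$, we see that
$\|\E\,\ee^{\theta\ma{S}}\|_2\leq\E\,\ee^{\theta B}$ holds for negative
$\theta$ as well. Consequently, for $|\theta|\leq1$,
\begin{align}\label{eq:mgf}
\|\E\,\ee^{\theta\ma{Z}}\|_2
\leq\ee^{-\theta s\mu}\left(1+\mu(\ee^\theta-1)\right)^s
\leq\ee^{s\mu(\ee^\theta-1-\theta)}
\leq\ee^{3s\mu\theta^2/4}.
\end{align}
The last step uses
$\ee^\theta-1-\theta\leq\theta^2\sum_{d\geq2}1/d!=(\ee-2)\,\theta^2$ and
$\ee-2<3/4$.

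\smallskip
\textbf{[Concluding]}. Take $\theta:=2\delta/3$. One of the positive definite
matrices $\ee^{\pm\theta\ma{Z}}$ has the eigenvalue
$\ee^{\theta\norm{\ma{Z}}_2}$, and the trace of a $k\times k$ matrix is at most
$k$ times its norm. Markov's inequality and~\eqref{eq:mgf} therefore give
\begin{align*}
\Prob\left\{\norm{\ma{Z}}_2>\delta s\mu\right\}
\leq\ee^{-\theta\delta s\mu}
\tr\left(\E\,\ee^{\theta\ma{Z}}+\E\,\ee^{-\theta\ma{Z}}\right)
\leq2k\,\ee^{s\mu(3\theta^2/4-\theta\delta)}
=2k\exp\left(-\frac{\delta^2s}{3\coh^2}\right),
\end{align*}
which is at most $\xi$ by~\eqref{eq:condition}.
\end{proof}

\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

\begin{proof}
We keep the notations of Appendix~\ref{app:proof}, with $\theta=2\delta/3$. The
matrix $\Pi$ projects onto the eigenvectors of $\ma{Z}$ whose eigenvalues
exceed $\delta s\mu$ in absolute value. In an eigenbasis of $\ma{Z}$, we read
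that
\begin{align*}
\Pi\preceq\ee^{-\theta\delta s\mu}
\left(\ee^{\theta\ma{Z}}+\ee^{-\theta\ma{Z}}\right).
\end{align*}
Taking expectations and using~\eqref{eq:mgf}, we obtain
$\E\,\Pi\preceq2\,\ee^{-\delta^2s\mu/3}\,\I$. This is~\eqref{eq:fixed}, because
$\norm{\Pi\vec{\eta}}_2^2=\vec{\eta}^\T\Pi\vec{\eta}$.
\end{proof}

\end{document}
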